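# Sequential Independence Testing with Unfair Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a gambler can accumulate evidence against independence by betting on pairs or minibatches of observations. Kernel and classifier tests use *fair* payoffs, whose mean is exactly zero under every null distribution. We show that such payoffs are never log-optimal: against every dependent distribution, some payoff that loses money under part of the null grows faster. Under weak dependence, the best bet on pairs earns two thirds of the mutual information, while the best fair bet earns one half. Under perfect dependence with continuous marginals, it earns three bits per pair instead of one. For $b$ observations on arbitrary standard Borel spaces with finite $\chi^2$-information, the optimal expected log-wealth is $bI-\frac12\sum_k(\rho_k-\log(1+\rho_k))+o(1)$, where $I$ is the mutual information and $\rho_k$ are the canonical correlations. One extra term in the classifier payoff attains the two-thirds limit.

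## 1 Introduction

Given a stream of observations from an unknown joint law, independence testing asks whether that law is the product of its marginals. Building on the two-sample tests of Shekhar and Ramdas [19], Podkopaev et al. [12] designed a sequential test based on kernels, and Podkopaev and Ramdas [13] designed one based on classifiers. Both bet on two observations at a time, since bets on a single observation have no power [7].

Two kinds of payoff appear in [13]. The independence test, Seq-C-IT, compares a classifier's scores before and after a swap, and its payoff has mean exactly zero under the null. The two-sample test for unknown class proportions is also an independence test, between an instance and its label. It divides by a maximum likelihood fit on each minibatch, and its payoff has negative mean under the null.

There, the negative mean is a by-product of securing validity. We ask whether it can be an advantage. *Can a gambler gain by choosing a bet that loses money under the null, and if so, how much?*

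**Problem Setup.** Let $\mathcal X,\mathcal Y$ be standard Borel spaces and let $\mathcal Z=\mathcal X\times\mathcal Y$. We observe i.i.d. points $Z_i=(X_i,Y_i)\sim P$. We write $\Pi=P_X\times P_Y$ and $I=I(P)=\mathrm{KL}(P\|\Pi)$, and test $H_0:P=\Pi$ against $H_1:P\ne\Pi$. Logarithms are natural, and $b\ge2$ is the minibatch size.

**Definition 1 (Valid and fair payoffs).** A measurable $f:\mathcal Z^b\to[-1,\infty)$ is *valid* if $\mathbb E_{(\mu\times\nu)^b}[f]\le0$ for all laws $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$. We then call $1+f$ an *e-variable*. The payoff is *fair* if equality holds for all $\mu,\nu$.

**Definition 2 (Optimal growth rates).** We set
$$G_b(P)=\sup_{f\text{ valid}}\mathbb E_{P^b}\log(1+f),\qquad G_b^{\rm fair}(P)=\sup_{f\text{ fair}}\mathbb E_{P^b}\log(1+f),\qquad \Delta_b=G_b-G_b^{\rm fair}.$$

Taking $\mu,\nu$ to be the empirical marginals of a minibatch shows that every e-variable is bounded by $b^{2b}$. All three quantities are therefore finite.

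**Sequential Independence Testing by Betting.** The gambler [18] starts with $\mathcal K_0=1$. In round $t$, she uses past data to choose a valid payoff $f_t$, and her wealth is multiplied by $1+f_t$, evaluated on the next minibatch. Betting fractions are absorbed into $f_t$. By Ville's inequality, rejecting at $\tau=\inf\{t:\mathcal K_t\ge1/\alpha\}$ gives a level-$\alpha$ test.

General theory describes $G_b$ through a reverse information projection [5, 10], but does not evaluate it. With no restriction on the minibatch size, the optimal first-order rate is $I$ per observation [14, 15]. Fair payoffs correspond to the exact e-variables of [25].

The closest work is that of Hao and Grünwald [6] on exponential family nulls. For a fixed alternative, they treat two cases, in which the covariance of the sufficient statistic is smaller or larger under the alternative than under the null. In the second case, conditioning on that statistic is optimal up to $o(1)$. Independence testing falls in neither case, even on finite alphabets, because the standardized covariance difference has eigenvalues $\pm\rho_k$. Their Gaussian formulas, applied one eigendirection at a time, suggest the constants in our Theorem 3, and its proof borrows their shrinking Gaussian prior.

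For two samples of fixed sizes, the optimal bet is known [20], and Ramdas [16] computes its advantage over swap bets. Wang et al. [23] report that, for binary data in that design, conditioning costs very little when effects are small. For independence testing, we find a loss of first order.

A footnote in [16] announces a companion paper on independence, which we have not seen. We claim no novelty for the first-order rate or for the formulas about fair payoffs, which we derive for comparison.

**Contributions.** We prove that $\Delta_b(P)>0$ for every dependent $P$ and find its largest possible value. We then determine $G_b$ in the limits of weak dependence and of large minibatches (Section 2). Finally, we modify Seq-C-IT so that it can realize the gain (Section 3). All proofs are in Appendix B.

## 2 Fair and Unfair Payoffs

For a function $e$ on $\mathcal Z^b$, let $\bar e$ be its average over the $(b!)^2$ ways of permuting the $x$'s and the $y$'s separately. We call $e$ *invariant* if $e=\bar e$. Let $M_b$ be the law of a sample from $P^b$ after such a random permutation.

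Our starting point identifies fair bets with permutation bets. It is the e-variable form of a classical argument [11]; see also [9].

**Proposition 1.** *For every $P$:*

1. *A payoff $f$ is fair if and only if $\bar f\equiv0$. Moreover, $G_b^{\rm fair}=\mathrm{KL}(P^b\|M_b)$, which equals $bI-\mathrm{KL}(M_b\|\Pi^b)$ when $I<\infty$.*
2. *$\Delta_b$ is the supremum of $\mathbb E_{P^b}\log S$ over invariant e-variables $S$.*

An unfair bet can thus profit only from the evidence that remains after the pairing is forgotten. The next result shows that the rate $G_b(P)$ does not require knowledge of $P$.

**Proposition 2.** *Fix $b$.*

1. *Every strategy satisfies $\limsup_t t^{-1}\log\mathcal K_t\le G_b(P)$ almost surely. If its payoffs are fair, the bound holds with $G_b^{\rm fair}(P)$.*
2. *There is a single strategy for which $t^{-1}\log\mathcal K_t\to G_b(P)$ almost surely, for every $P\ll\Pi$.*

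Our first theorem says that fairness always has a cost, and gives the worst case.

**Theorem 1.** *Let $\kappa_b=\min_{m\ge b}\,m^{2b}\big/\big((b!)^2\binom mb\big)$. Every dependent $P$ satisfies*
$$0<\Delta_b(P)\le\log\kappa_b .$$
*If $Y=X$ has no atoms, then $\Delta_b=\log\kappa_b$ and $G_b^{\rm fair}=\log b!$. In particular, for this law $G_2^{\rm fair}=\log2$ and $G_2=\log8$.*

**Example 1.** Let $X$ and $Y$ be bits and let $b=2$. Consider the three events
$$X_1=Y_1\ne X_2=Y_2,\qquad X_1=Y_2\ne X_2=Y_1,\qquad X_1=X_2\ne Y_1=Y_2 .$$
Under a null with means $p,q$, their probabilities are $2ac$, $2ac$ and $a^2+c^2$, where $a=p(1-q)$ and $c=(1-p)q$. Paying $(1,-1,0)$ on these events, and zero elsewhere, is the fair swap bet. Paying $(1,-\frac12,-\frac12)$ is also valid, since its null mean is $-\frac12(a-c)^2$.

For uniform bits with correlation $\theta$, both payoffs have mean $\theta/2$. As $\theta\downarrow0$, their second moments tend to $1/4$ and $3/16$. Spreading the loss over two events keeps the mean and lowers the variance. With the best betting fractions, the growth rates are asymptotic to $\theta^2/2$ and $2\theta^2/3$.

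**Weak Dependence.** The improvement in Example 1 is available in general, and it is the best possible.

**Assumption 1 (Weak dependence).** The laws $(P_\theta)_{\theta>0}$ have common marginals and densities $r_\theta$ with respect to $\Pi$. As $\theta\downarrow0$, $(r_\theta-1)/\theta\to h$ in $L^2(\Pi)$ for some $h\ne0$.

This covers standard Gaussian pairs with correlation $\theta$. It also covers $(1-\theta)\Pi+\theta P$ whenever $dP/d\Pi\in L^2(\Pi)$.

**Theorem 2.** *Under Assumption 1, for every $b\ge2$,*
$$\lim_{\theta\downarrow0}\frac{G_b^{\rm fair}(P_\theta)}{b\,I(P_\theta)}=\frac{b-1}{b},\qquad \lim_{\theta\downarrow0}\frac{G_b(P_\theta)}{b\,I(P_\theta)}=\frac{2b-2}{2b-1}.$$

Unfair bets on $b$ points are therefore as efficient as fair bets on $2b-1$ points.

The payoffs that approach this limit are explicit. Take bounded maps $U:\mathcal X\to\mathbb R^d$ and $V:\mathcal Y\to\mathbb R^d$. List $U(x_1),\dots,U(x_b),V(y_1),\dots,V(y_b)$ as $w_1,\dots,w_{2b}$, and set
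$$B=\sum_{1\le j<l\le 2b}\langle w_j,w_l\rangle,\qquad F=\sum_{i=1}^b\langle U(x_i),V(y_i)\rangle-\frac{B}{2b-1}.\tag{1}$$
Under the null, the $w_j$ are independent, so
$$\mathbb E_{(\mu\times\nu)^b}[F]=-\frac{b(b-1)}{2(2b-1)}\,\big\|\mathbb E_\mu U-\mathbb E_\nu V\big\|^2\le0.\tag{2}$$
Small positive multiples of $F$ are thus valid. A permutation bet compares the partner of $x_i$ with the other $b-1$ values of $y$. The payoff (1) compares it with all $2b-2$ other points, as the contrastive loss of [2] does.

**Large Minibatches.** Let $\chi^2(P)=\|r-1\|^2_{L^2(\Pi)}$ if $r=dP/d\Pi$ exists, and $\chi^2(P)=\infty$ otherwise. When $\chi^2(P)<\infty$, there is a singular value decomposition
$$r(x,y)=1+\sum_{k\ge1}\rho_k\,u_k(x)v_k(y),\tag{3}$$
with centered orthonormal systems $(u_k)$ and $(v_k)$. The numbers $1\ge\rho_1\ge\rho_2\ge\dots\ge0$ are the canonical correlations. Define
$$\Psi_+(P)=\tfrac12\sum_k\big(\rho_k-\log(1+\rho_k)\big),\qquad \Psi_-(P)=\tfrac12\sum_k\big(-\rho_k-\log(1-\rho_k)\big),$$
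and set both to $+\infty$ when $\chi^2(P)=\infty$.

**Theorem 3.** *As $b\to\infty$, with limits taken in $[0,\infty]$:*

1. *$\Delta_b(P)\to\Psi_-(P)$ for every $P$.*
2. *$bI(P)-G_b(P)\to\Psi_+(P)$ for every $P$ with $I(P)<\infty$.*

The likelihood ratio against $\Pi$ earns $bI$, so the second limit is the price of not knowing the marginals. Since $G_b$ ranges over all e-variables on $b$ observations, no e-process can have a larger expected logarithm at time $b$.

This price is at most $\chi^2(P)/4$. For permutation bets, the price is $\Psi_++\Psi_-=-\frac12\sum_k\log(1-\rho_k^2)$. That is always at least twice as large, and it is infinite if $\rho_1=1$. For a Gaussian pair with correlation $0.9$, we have $\rho_k=0.9^k$, and the two prices are about $0.77$ and $3.05$.

**Remark 1.** Hao and Grünwald [6] also show that conditioning is optimal up to $o(1)$ for one large batch whose alternative is drawn from a smooth prior. This does not conflict with Theorem 3. With repeated minibatches, the alternative is learned across rounds, and by Proposition 2 the relevant benchmark is the one for a fixed $P$.

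## 3 Hedged Classification-based Independence Testing

We now take $b=2$ and write $z=(x,y)$, $z'=(x',y')$. For a classifier $g:\mathcal Z\to[-1,1]$, Seq-C-IT [13] uses the fair payoff
$$f_g(z,z')=\tfrac14\big(g(x,y)+g(x',y')-g(x,y')-g(x',y)\big).$$
A *hedge* is a measurable map $\phi$ from $\mathcal Z$ to the unit ball of some $\mathbb R^d$. Put $k_\phi(z,z')=\langle\phi(z),\phi(z')\rangle$. For i.i.d. points, $\mathbb E[k_\phi]=\|\mathbb E\phi\|^2\ge0$. Hence
$$\lambda f_g-\eta k_\phi,\qquad(\lambda,\eta)\in\mathcal T:=\{\lambda,\eta\ge0,\ \lambda+\eta<1\},\tag{4}$$
is a valid payoff. The new term never has positive mean, even under the alternative. It helps only by offsetting the losses of $f_g$.

**Oracle Test.** Let $G^{\rm hedge}(P)$ be the supremum of the growth rates of the payoffs (4).

**Theorem 4.**

1. *Let $\mathcal X,\mathcal Y$ be separable metric spaces. Suppose that $g$ is continuous and $P^2(f_g<0)>0$. For every $\lambda\in(0,1)$, there are a scalar hedge $\phi$ and $\eta\in(0,1-\lambda)$ such that*
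$$\mathbb E_{P^2}\log(1+\lambda f_g-\eta k_\phi)>\mathbb E_{P^2}\log(1+\lambda f_g).$$
2. *Under Assumption 1, $G^{\rm hedge}(P_\theta)/G_2(P_\theta)\to1$ and $G^{\rm hedge}(P_\theta)/G_2^{\rm fair}(P_\theta)\to4/3$.*

So every continuous classifier whose bet can lose benefits from a hedge. For the second claim, it suffices to use $g(x,y)=\langle U(x),V(y)\rangle$ and $\phi(x,y)=U(x)-V(y)$.

**Practical Test.** The classifier and the hedge may be trained on past data in any way. We choose the two betting fractions by a universal portfolio [3].

> **Algorithm 1 (Hedged Seq-C-IT).** For $t=1,2,\dots$:
>
> 1. Fit $g_t$ and $\phi_t$ using $Z_1,\dots,Z_{2t-2}$.
> 2. Compute $f_t=f_{g_t}(Z_{2t-1},Z_{2t})$ and $k_t=k_{\phi_t}(Z_{2t-1},Z_{2t})$.
> 3. Set $\mathcal K_t=2\int_{\mathcal T}\prod_{i\le t}(1+\lambda f_i-\eta k_i)\,d\lambda\,d\eta$.
> 4. Reject if $\mathcal K_t\ge1/\alpha$.

**Theorem 5.** *Algorithm 1 has the following properties.*

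1. *Under $H_0$, $\mathbb P(\tau<\infty)\le\alpha$.*
2. *On every data sequence,*
$$\log\mathcal K_t\ge\sup_{(\lambda,\eta)\in\mathcal T}\sum_{i\le t}\log(1+\lambda f_i-\eta k_i)-2\log(t+1).$$
*In particular, the test stops whenever $\liminf_t t^{-1}\sum_{i\le t}f_i>0$.*
3. *If $g_t$ and $\phi_t$ almost surely converge uniformly to nonrandom $g$ and $\phi$, then almost surely*
$$\liminf_t t^{-1}\log\mathcal K_t\ge\sup_{(\lambda,\eta)\in\mathcal T}\mathbb E_{P^2}\log(1+\lambda f_g-\eta k_\phi).$$

Taking $\eta=0$ shows that a useless hedge costs at most $2\log(t+1)$, relative to the same classifiers with the best constant betting fraction.

**Remark 2.** The hedge relies on the two points of a pair having the same law. It does not retain the validity under drift within a pair that Seq-C-IT has [13, Appendix C].

## 4 Conclusion

For independence testing on minibatches, requiring the wealth to be a martingale lowers the optimal growth rate against every alternative. We found the exact loss under weak dependence, for large minibatches, and in the worst case. Appendix A applies these results to two-sample testing with unknown class proportions.

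Two questions remain open. We have no closed form for $G_b(P)$ at general $b$ and $P$. We also do not know whether the ratio $G_2/G_2^{\rm fair}$ can exceed the value $3$ found in Theorem 1.

## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 2005.

[2] T. Chen, S. Kornblith, M. Norouzi and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

[3] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory*, 1996.

[4] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

[5] P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.

[6] Y. Hao and P. Grünwald. E-values for exponential families: the general case. arXiv:2409.11134.

[7] A. Henzi and M. Law. A rank-based sequential test of independence. *Biometrika*, 2024.

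[8] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited. arXiv:2503.14619.

[9] N. Koning. Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

[10] M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810.

[11] E. Lehmann and C. Stein. On the theory of some non-parametric hypotheses. *Ann. Math. Statist.*, 1949.

[12] A. Podkopaev, P. Blöbaum, S. Kasiviswanathan and A. Ramdas. Sequential kernelized independence testing. arXiv:2212.07383.

[13] A. Podkopaev and A. Ramdas. Sequential predictive two-sample and independence testing. arXiv:2305.00143.

[14] A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.

[15] A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280.

[16] A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062.

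[17] H. Rubin and R. Vitale. Asymptotic distribution of symmetric statistics. *Ann. Statist.*, 1980.

[18] G. Shafer. Testing by betting. *J. R. Stat. Soc. A*, 2021.

[19] S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162.

[20] R. Turner, A. Ly and P. Grünwald. Generic e-variables for exact sequential $k$-sample tests that allow for optional stopping. *J. Statist. Plann. Inference*, 2024.

[21] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[22] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[23] Y. Wang, S. Arnold, F. Giuffrida, P. Grünwald and T. Dickhaus. E-values for contingency tables revisited. arXiv:2612.04056.

[24] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

[25] Z. Zhang, A. Ramdas and R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.*, 2024.

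---

# Appendix

## A Two-sample Testing with Unknown Class Proportions

Let $Y\in\{-1,1\}$ be a label with unknown $\pi=\mathbb P(Y=1)\in(0,1)$, and let $P_\pm$ be the law of $X$ given $Y=\pm1$. The null $P_+=P_-$ says that $X$ and $Y$ are independent.

There is one canonical correlation, given by $\rho^2=\mathrm{Var}(\mathbb E[Y\mid X])/\mathrm{Var}(Y)$. When $\pi=1/2$, this is the squared-risk distance $d_{\rm s}(P_+,P_-)$ of [13] for unrestricted classifiers. By Theorem 3, the optimal cost per minibatch of not knowing $\pi$ tends to
$$\tfrac12\big(\rho-\log(1+\rho)\big)\le\tfrac12(1-\log2)<0.154 .$$

Not every unfair payoff is useful, however. The one in [13, Appendix B], for which only validity is claimed, is
$$f^{\rm u}=\prod_{i=1}^b\frac{1+y_i\,g(x_i)}{1+y_i(2\hat\pi-1)}-1,$$
where $\hat\pi$ is the fraction of positive labels in the minibatch.

**Proposition 3.** *For every $b$ and $\pi$, there is $\delta>0$ with the following property. If $\mathrm{TV}(P_+,P_-)\le\delta$, then the test based on $f^{\rm u}$ stops with probability at most $\alpha$, for all predictable classifiers and betting fractions in $[0,1]$.*

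Its efficiency under weak dependence is thus zero, whereas the payoffs (1) approach $(2b-2)/(2b-1)$.

## B Proofs

### B.1 Auxiliary Results

**Proposition 4 (Ville [22]).** *A nonnegative supermartingale that starts at one ever reaches $1/\alpha$ with probability at most $\alpha$.*

**Proposition 5 (Rubin and Vitale [17]; see also [21, Theorem 12.10]).** *Let $X_i$ be i.i.d., let $u_1,u_2,\dots$ be centered and orthonormal in $L^2(P_X)$, and let $u_0=1$. For a finitely supported multi-index $\beta=(\beta_k)_{k\ge1}$, sum $\prod_{i\le b}u_{k_i}(X_i)$ over all tuples $(k_1,\dots,k_b)$ in which each $k\ge1$ occurs $\beta_k$ times. Let $A_{b,\beta}$ be this sum, scaled to have second moment one. Then, jointly for finitely many $\beta$,*
$$A_{b,\beta}\Rightarrow\prod_k \mathrm{He}_{\beta_k}(\xi_k)\big/\sqrt{\beta_k!}\qquad(b\to\infty),$$
*where the $\xi_k$ are independent standard Gaussians and $\mathrm{He}_j$ are the monic Hermite polynomials.*

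We also use Gibbs' inequality: if $e\ge0$ and $\mathbb E_Qe\le1$, then $\mathbb E_R\log e\le\mathrm{KL}(R\|Q)$. Suppose that a mixture of null laws $(\mu\times\nu)^b$ has density $q$ with respect to $\Pi^b$, with $\log q$ essentially bounded. Gibbs' inequality then gives
$$G_b(P)\le bI(P)-\mathbb E_{P^b}\log q.\tag{5}$$

### B.2 Supporting Lemmas

Fix increasing sequences of finite partitions that generate the $\sigma$-fields of $\mathcal X$ and $\mathcal Y$. Let $\mathcal P_n$ be the $n$-th product partition, and let $P^{(n)}$ be the joint law of the cells that contain $X$ and $Y$.

**Lemma 1.** *For both signs, $\liminf_n\Psi_\pm(P^{(n)})\ge\Psi_\pm(P)$.*

*Proof.* The cellwise ratios $r_n=P(C)/\Pi(C)$, $C\in\mathcal P_n$, form a martingale under $\Pi$. If $\chi^2(P)<\infty$, then $r_n\to r$ in $L^2(\Pi)$. Each singular value then converges, and Fatou's lemma gives the claim.

If $\chi^2(P)=\infty$, then $\chi^2(P^{(n)})\uparrow\infty$. Otherwise $r_n$ would converge in $L^2(\Pi)$, and its limit would be a density of $P$. The claim follows because $\Psi_\pm\ge\frac18\sum_k\rho_k^2=\chi^2/8$. ∎

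**Lemma 2.** *Let $L_\theta$ be probability densities with respect to a law $R$, with $(L_\theta-1)/\theta\to H$ in $L^2(R)$.*

1. *$\mathbb E_R[L_\theta\log L_\theta]=\frac12\theta^2\|H\|^2+o(\theta^2)$.*
2. *If $\mathbb E_Ra_\theta=0$ and $a_\theta$ converges uniformly to a bounded function $a$, then*
$$\mathbb E_R[L_\theta\log(1+\theta a_\theta)]=\theta^2\big(\langle H,a\rangle-\tfrac12\|a\|^2\big)+o(\theta^2).$$

*Proof.* Put $H_\theta=(L_\theta-1)/\theta$. Write $(1+x)\log(1+x)-x=x^2\ell(x)$, where $\ell$ is bounded and continuous on $[-1,\infty)$ and $\ell(0)=1/2$. The first expectation equals $\theta^2\mathbb E_R[H_\theta^2\ell(\theta H_\theta)]$. Here $H_\theta^2\to H^2$ in $L^1$, and $\ell(\theta H_\theta)\to1/2$ in probability, which proves the first claim.

For the second, multiply $\log(1+\theta a_\theta)=\theta a_\theta-\theta^2a_\theta^2/2+O(\theta^3)$ by $1+\theta H_\theta$ and integrate. ∎

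The expansion used in the next lemma comes from work on broken samples [1, 8].

**Lemma 3.** *If $\chi^2(P)<\infty$ and $\rho_1<1$, then $\mathrm{KL}(M_b\|\Pi^b)\to-\frac12\sum_k\log(1-\rho_k^2)$.*

*Proof.* Insert (3) into $\prod_ir(x_i,y_i)$ and average over permutations. In $L^2(\Pi^b)$, this gives
$$L_b:=\frac{dM_b}{d\Pi^b}=\sum_{|\beta|\le b}\rho^\beta A_{b,\beta}A'_{b,\beta},\qquad\rho^\beta=\prod_k\rho_k^{\beta_k},$$
where $A'_{b,\beta}$ is built in the same way from the $v_k(Y_i)$.

The products $A_{b,\beta}A'_{b,\beta}$ are orthonormal, and $\sum_\beta\rho^{2\beta}=\prod_k(1-\rho_k^2)^{-1}<\infty$. So $L_b$ is bounded in $L^2$, and finite truncations approximate it in $L^2$ uniformly in $b$.

By Proposition 5, $L_b$ converges in law to the corresponding Hermite series $L_\infty$ in two independent Gaussian sequences. By Mehler's formula, $L_\infty$ is the $L^2$ limit, as $K\to\infty$, of the likelihood ratio of $K$ independent Gaussian pairs with correlations $\rho_1,\dots,\rho_K$. The relative entropy of these pairs is $-\frac12\sum_{k\le K}\log(1-\rho_k^2)$. The $L^2$ bounds make $L\log L$ uniformly integrable in both limits, and the claim follows. ∎

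### B.3 Proofs for Section 2

**Proof of Proposition 1.** Null laws are invariant under the permutations, so $f$ and $\bar f$ have the same null mean. Thus $\bar f\equiv0$ implies fairness.

Conversely, let $f$ be fair and fix a minibatch $\mathbf z$. Take $\mu=\sum_is_i\delta_{x_i}$ and $\nu=\sum_it_i\delta_{y_i}$. Then $\int f\,d(\mu\times\nu)^b$ is a polynomial that is homogeneous in $s$ and in $t$. It vanishes when $s$ and $t$ are probability vectors, so it vanishes identically. Its coefficient of $s_1\cdots s_b\,t_1\cdots t_b$ is $(b!)^2\bar f(\mathbf z)$, which must therefore be zero.

Let $e^\circ=dP^b/dM_b$. Its average equals one outside an invariant $M_b$-null set, on which we redefine $e^\circ=1$. Then $e^\circ-1$ is fair and has growth rate $\mathrm{KL}(P^b\|M_b)$.

Write any e-variable as $e=(e/\bar e)\,\bar e$, with $0/0=1$. The first factor has mean one under $M_b$, so Gibbs' inequality gives
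$$\mathbb E_{P^b}\log e\le\mathrm{KL}(P^b\|M_b)+\mathbb E_{P^b}\log\bar e .$$
Here $\bar e$ is an invariant e-variable, and it equals one if $e-1$ is fair. Conversely, if $S$ is an invariant e-variable, then $e^\circ S$ has average $S$ and is an e-variable. This proves the formulas for $G_b^{\rm fair}$ and $\Delta_b$.

Finally, if $I<\infty$, then $dP^b/d\Pi^b=e^\circ\cdot dM_b/d\Pi^b$. The last factor is invariant, so its logarithm has the same mean under $P^b$ and $M_b$. ∎

**Proof of Proposition 2.** For the first claim, fix $\epsilon\in(0,1)$. The variables $\log(1+(1-\epsilon)f_t)$ are uniformly bounded. Their conditional means are at most $G_b$, or at most $G_b^{\rm fair}$ for fair payoffs. Also,
$$\log(1+f_t)\le\log(1+(1-\epsilon)f_t)-\log(1-\epsilon).$$
Apply the strong law for bounded martingale differences, and let $\epsilon\downarrow0$.

For the second claim, enumerate as $e^{(1)},e^{(2)},\dots$ the e-variables that take positive rational values and are constant on the cells of some $\mathcal P_n^b$. Invest $2^{-j}$ in betting repeatedly with $e^{(j)}$. Each multiplier of the total wealth is a predictable convex combination of e-variables, so this is a strategy. By the strong law, its growth rate is at least $\sup_j\mathbb E_{P^b}\log e^{(j)}$.

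It remains to show that this supremum is $G_b$. By the previous display, it suffices to approximate e-variables $e\ge\epsilon$. Resample each $x_i$ from $P_X$ conditioned on its cell, and each $y_i$ from $P_Y$ conditioned on its cell, all independently. On cells of probability zero, use any fixed law. Let $e_n$ be the mean of $e$ after this resampling.

Resampling maps null laws to null laws, so $e_n$ is an e-variable. By martingale convergence, $e_n\to e$ almost surely under $\Pi^b$, and hence under $P^b$. Bounded convergence gives $\mathbb E_{P^b}\log e_n\to\mathbb E_{P^b}\log e$. Rounding the values of $e_n$ down to nearby rationals finishes the proof. ∎

**Proof of Theorem 1.** We use the second part of Proposition 1 throughout.

*Positivity.* Since $P\ne\Pi$, there are bounded centered functions $u,v$ with $c=\mathbb E_P[u(X)v(Y)]>0$. The function
$$s=\frac2{b^2}\sum_{i,j}u(x_i)v(y_j)-\frac1{b(b-1)}\sum_{i\ne j}\big(u(x_i)u(x_j)+v(y_i)v(y_j)\big)$$
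is bounded and invariant. Its null mean is $-(\mathbb E_\mu u-\mathbb E_\nu v)^2$, and its mean under $P^b$ is $2c/b$. For small $\epsilon>0$, the invariant e-variable $1+\epsilon s$ therefore has a positive expected logarithm.

*Upper bound.* We compare sampling with and without replacement, as in [4]. Let $S$ be an invariant e-variable. Draw $m\ge b$ points from $P$, and let $\mu,\nu$ be their empirical marginals. Generate a minibatch from $(\mu\times\nu)^b$ by drawing two lists of $b$ uniform indices.

With probability $(b!)^2\binom mb m^{-2b}$, the two lists enumerate the same set of $b$ distinct indices. Given this event, $S$ has the law that it has under $P^b$. Since the overall mean of $S$ is at most one, $\mathbb E_{P^b}S\le\kappa_b$. Jensen's inequality gives $\Delta_b\le\log\kappa_b$.

*Equality.* Let $E$ be the event that the $x$'s and the $y$'s enumerate the same set of $b$ distinct points. Put $t_a=\sqrt{\mu(\{a\})\nu(\{a\})}$, so that $\sum_at_a\le1$. The null probability of $E$ is
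$$(b!)^2\sum_{|C|=b}\ \prod_{a\in C}t_a^2 .$$
To bound the sum, we may assume by monotonicity that $t$ lies in a finite-dimensional probability simplex. Choose a maximizer with the smallest support.

If two positive coordinates vary with their sum fixed, the objective is a convex quadratic function of their product. Were they unequal, this function would have an interior maximum and would be constant. One coordinate could then be set to zero, contradicting the minimality of the support. So the maximizer is uniform on some $m$ points, and the null probability of $E$ is at most $1/\kappa_b$.

Thus $\kappa_b\mathbf 1_E$ is an invariant e-variable. If $Y=X$ has no atoms, it equals $\kappa_b$ almost surely. In that case, $M_b$ is the uniform mixture of $b!$ mutually singular laws, one of which is $P^b$, so $G_b^{\rm fair}=\log b!$. Lastly, $\kappa_2=\min_{m\ge2}m^3/(2(m-1))=4$. ∎

**Proof of Theorem 2.** Since the marginals are fixed, $h$ integrates to zero in each argument. The density $L_\theta=\prod_ir_\theta(z_i)$ satisfies $(L_\theta-1)/\theta\to H=\sum_ih(z_i)$ in $L^2(\Pi^b)$. By Lemma 2, $I(P_\theta)\sim\theta^2\|h\|^2/2$.

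*Fair payoffs.* The density of $M_b$ is $\bar L_\theta$. Averaging is a contraction in $L^2$, so
$$(\bar L_\theta-1)/\theta\to\bar H=\frac1b\sum_{i,j}h(x_i,y_j).$$
The $b^2$ summands are orthogonal, so $\|\bar H\|=\|h\|$. Lemma 2 gives $\mathrm{KL}(M_b\|\Pi^b)\sim I(P_\theta)$, and Proposition 1 gives the first limit.

*Lower bound on $G_b$.* Let $h_n=\mathbb E_\Pi[h\mid\mathcal P_n]$. Write its singular value decomposition as $\sum_{k\le d}\sigma_ku_k(x)v_k(y)$, with centered orthonormal step functions $u_k$ and $v_k$. Then
$$s_n:=\sum_k\sigma_k^2=\|h_n\|^2=\langle h,h_n\rangle\to\|h\|^2.$$
Use $U=(\sqrt{\sigma_k}\,u_k)_k$ and $V=(\sqrt{\sigma_k}\,v_k)_k$ in (1).

Under $\Pi^b$, the vectors $w_j$ are independent and centered, with covariance $\mathrm{diag}(\sigma_k)$. The $b(2b-1)$ terms $\langle w_j,w_l\rangle$ are therefore centered and orthogonal, each with squared norm $s_n$. The inner product of such a term with $H$ is $s_n$ for the $b$ terms $\langle U(x_i),V(y_i)\rangle$, and zero for the rest. With $a=B/(2b-1)$, it follows that
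$$\langle H,F\rangle=\|F\|^2=\frac{b(2b-2)}{2b-1}\,s_n,\qquad\langle H,a\rangle=\|a\|^2=\frac{b}{2b-1}\,s_n.$$
By (2), $\theta F$ is valid for small $\theta$. Lemma 2 now gives
$$G_b(P_\theta)\ge\mathbb E_{P_\theta^b}\log(1+\theta F)=\frac{\theta^2}2\cdot\frac{b(2b-2)}{2b-1}\,s_n+o(\theta^2).\tag{6}$$

*Upper bound on $G_b$.* Let $\varepsilon$ be uniform on $\{-1,1\}^d$, and put $t=\sqrt{\theta/(2b-1)}$. For small $\theta$,
$$d\mu_\varepsilon=(1+t\langle\varepsilon,U\rangle)\,dP_X,\qquad d\nu_\varepsilon=(1+t\langle\varepsilon,V\rangle)\,dP_Y$$
define probability laws. The mixture of the laws $(\mu_\varepsilon\times\nu_\varepsilon)^b$ has density
$$q=\mathbb E_\varepsilon\prod_{j\le2b}\big(1+t\langle\varepsilon,w_j\rangle\big)=1+\theta a+O(\theta^2),$$
uniformly, because the odd powers of $t$ cancel. Since $\mathbb E_{\Pi^b}q=1$, Lemma 2 and (5) give
$$G_b(P_\theta)\le\frac{\theta^2}2\Big(b\|h\|^2-\frac b{2b-1}\,s_n\Big)+o(\theta^2).\tag{7}$$
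Divide (6) and (7) by $bI(P_\theta)$. Let $\theta\downarrow0$, and then let $n\to\infty$. ∎

**Proof of Theorem 3.** In Steps 1 and 2, fix $n$. Let $\rho_1,\dots,\rho_d$ be the positive canonical correlations of $P^{(n)}$, and collect its singular functions into vectors $u$ and $v$. These are centered step functions with identity covariance, and $\mathbb E_P[u(X)v(Y)^\top]=\mathrm{diag}(\rho_k)$. If $d=0$, the bounds for this $n$ are trivial.

**Step 1: $\liminf_b\Delta_b\ge\Psi_-(P)$.** Consider the invariant statistic
$$T^-=(2b)^{-1/2}\sum_i\big(u(X_i)-v(Y_i)\big).$$
Under $P^b$, it converges in law to $N(0,\mathrm{diag}(1-\rho_k))$. We bet on this reduced variance. Fix $\gamma_k\in(0,\rho_k)$ and let
$$D(t)=\prod_k(1-\gamma_k)^{-1/2}\exp\Big(-\frac{\gamma_kt_k^2}{2(1-\gamma_k)}\Big).$$
For $\xi\sim N(0,\mathrm{Id})$ and every $a\in\mathbb R^d$, a Gaussian integral gives
$$\mathbb E\,D(\xi+a)=\exp\Big(-\tfrac12\sum_k\gamma_ka_k^2\Big)\le1.\tag{8}$$

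Let $E_b$ be the event that all marginal cell frequencies are within $b^{-1/4}$ of their probabilities under $P$. Let $c_b$ be the supremum of $\mathbb E[D(T^-)\mathbf 1_{E_b}]$ over all null laws. We claim that $\limsup_bc_b\le1$.

It suffices to consider sequences of null laws whose marginal cell probabilities converge. If the limits differ from those of $P$, then the probability of $E_b$ tends to zero. Otherwise, the Lindeberg theorem gives $T^--\mathbb ET^-\Rightarrow N(0,\mathrm{Id})$. The translates of $D$ are uniformly bounded and uniformly Lipschitz, so
$$\mathbb E\,D(T^-)-\mathbb E\,D(\xi+\mathbb ET^-)\to0.$$
The claim then follows from (8).

For $\epsilon\in(0,1)$, the function $S_b=\epsilon+(1-\epsilon)D(T^-)\mathbf 1_{E_b}/\max(c_b,1)$ is an invariant e-variable, and $\log S_b$ is bounded uniformly in $b$. Since $P^b(E_b)\to1$, Proposition 1 yields
$$\liminf_b\Delta_b\ge\log(1-\epsilon)+\frac12\sum_k\Big(-\log(1-\gamma_k)-\gamma_k\frac{1-\rho_k}{1-\gamma_k}\Big).$$
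The last fraction is at most one. Letting $\epsilon\downarrow0$ and $\gamma_k\uparrow\rho_k$ gives the lower bound $\Psi_-(P^{(n)})$. Lemma 1 completes the step.

**Step 2: if $I<\infty$, then $\liminf_b(bI-G_b)\ge\Psi_+(P)$.** Put
$$T^+=b^{-1/2}\sum_i\big(u(X_i)+v(Y_i)\big),\qquad\Lambda(\xi)=\log\mathbb E_\Pi e^{\langle\xi,u(X)+v(Y)\rangle}.$$
Under $\Pi$, the vector $u(X)+v(Y)$ is bounded and centered, with covariance $2\,\mathrm{Id}$. Its third central moments are bounded under all exponential tilts. Hence $|\Lambda(\xi)-\|\xi\|^2|\le C\|\xi\|^3$ for all $\xi$.

Each such tilt of $\Pi$ is a product law. With $W=N(0,\mathrm{diag}(\rho_k/2))$, the function
$$q=\int\exp\big(\langle\xi,T^+\rangle-b\Lambda(\xi/\sqrt b)\big)\,W(d\xi)$$
is therefore the density of a mixture of null laws. It is a positive step function, so (5) applies.

Replacing $b\Lambda(\xi/\sqrt b)$ by $\|\xi\|^2$ gives the Gaussian integral
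$$q_0=\prod_k(1+\rho_k)^{-1/2}\exp\Big(\frac{\rho_k(T_k^+)^2}{4(1+\rho_k)}\Big).$$
The normalized integrand of $q_0$ is a Gaussian law with fixed covariance and mean linear in $T^+$. Jensen's inequality under that law gives
$$\log q\ge\log q_0-C'b^{-1/2}\big(1+\|T^+\|^3\big).$$
Under $P^b$, we have $\mathbb E(T_k^+)^2=2(1+\rho_k)$, and $\mathbb E\|T^+\|^3$ is bounded in $b$. Thus $\mathbb E_{P^b}\log q\ge\Psi_+(P^{(n)})-O(b^{-1/2})$. Now apply (5) and Lemma 1.

**Step 3: combining the bounds.** From here on, $\rho_k$ refers to $P$. If $\chi^2(P)=\infty$, Steps 1 and 2 prove both claims. If $\chi^2(P)<\infty$ and $\rho_1<1$, Proposition 1 and Lemma 3 give
$$\Delta_b+(bI-G_b)=\mathrm{KL}(M_b\|\Pi^b)\to\Psi_-(P)+\Psi_+(P)<\infty.$$
Together with the two lower bounds, this forces both limits.

The remaining case is $\chi^2(P)<\infty$ and $\rho_1=1$. Here $\Psi_-=\infty$, so Step 1 proves the first claim. Only the bound $\limsup_b(bI-G_b)\le\Psi_+$ is left.

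**Step 4: the case $\rho_1=1$.** We split off the common part of $X$ and $Y$, as in [24]. The kernel $r$ has the singular value one with finite multiplicity $m\ge2$, counting the constants. The corresponding left singular space consists of the functions of $X$ that are almost surely equal to functions of $Y$. It is the $L^2$ space of a $\sigma$-field, which must have $m$ atoms.

So there are labels $J,J'$ with values in $\{1,\dots,m\}$ such that $J(X)=J'(Y)$ almost surely. Let $p_j>0$ be the probability of label $j$, and let $P_j$ be the conditional law given that label. Writing $\mathrm{Ent}$ for entropy, we have
$$I(P)=\mathrm{Ent}(p)+\sum_jp_jI(P_j).$$
The operator with kernel $r$ is the direct sum of the operators of the $P_j$. Each $P_j$ therefore has finite $\chi^2$ and top canonical correlation below one, and
$$\Psi_+(P)=\frac{m-1}2(1-\log2)+\sum_j\Psi_+(P_j).\tag{9}$$

We now define a function $e$ of the minibatch. It is zero unless $J(x_i)=J'(y_i)$ for all $i$. If the labels do agree, let $N_j$ be their counts, put $\hat p=N/b$, and set
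$$e=\exp\big(b\,\mathrm{Ent}(\hat p)\big)\;\omega(\hat p)\prod_je_{j,N_j}.$$
Here $\omega(\hat p)=2^{(m-1)/2}$ if $\hat p_j\ge p_j/2$ for all $j$, and $\omega(\hat p)=1$ otherwise. The factor $e_{j,l}$ is an e-variable on the $l$ points with label $j$, whose expected logarithm under $P_j^l$ is at least $G_l(P_j)-1/b$. For $l\le1$, we take $e_{j,l}=1$ and $G_l=0$.

Consider a null law with label probabilities $\mu_j,\nu_j$, and put $t_j=(\mu_j+\nu_j)/2$. Given agreeing labels, the groups are independent samples from product laws. So $\prod_je_{j,N_j}$ has conditional mean at most one. Since $\mu_j\nu_j\le t_j^2$,
$$\mathbb E[e]\le\sum_N\binom bN\prod_jt_j^{2N_j}\exp\big(b\,\mathrm{Ent}(\hat p)\big)\,\omega(\hat p)=\mathbb E_{N\sim\mathrm{Mult}(b,t)}\Big[\exp\big(-b\,\mathrm{KL}(\hat p\|t)\big)\,\omega(\hat p)\Big].$$

Let $c_b'$ be the supremum of the right side over probability vectors $t$. We claim that $\limsup_bc_b'\le1$, and it suffices to check this along convergent sequences of $t$.

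- If the limit is on the boundary of the simplex, then $\omega(\hat p)=1$ with probability tending to one, and the exponential is at most one.
- If the limit is interior, then $2b\,\mathrm{KL}(\hat p\|t)\Rightarrow\chi^2_{m-1}$. The mean of the exponential tends to $2^{-(m-1)/2}$, while $\omega\le2^{(m-1)/2}$.

This proves the claim. Since $e/\max(c'_b,1)$ is an e-variable, $G_b(P)\ge\mathbb E_{P^b}\log e-o(1)$.

Under $P^b$, the three parts of $\log e$ satisfy
$$\begin{aligned}
b\,\mathbb E\,\mathrm{Ent}(\hat p)&=b\,\mathrm{Ent}(p)-b\,\mathbb E\,\mathrm{KL}(\hat p\|p)=b\,\mathrm{Ent}(p)-\tfrac{m-1}2+o(1),\\
\mathbb E\log\omega(\hat p)&=\tfrac{m-1}2\log2+o(1),\\
\mathbb E\log e_{j,N_j}&\ge bp_jI(P_j)-\Psi_+(P_j)-o(1).
\end{aligned}$$
In the first line, $b\,\mathrm{KL}(\hat p\|p)$ is uniformly integrable, because it is at most Pearson's statistic, which is bounded in $L^2$. The third line holds because $N_j\to\infty$ in probability and, by Step 3, $lI(P_j)-G_l(P_j)$ is a bounded sequence with limit $\Psi_+(P_j)$.

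Summing and using (9) gives $G_b(P)\ge bI(P)-\Psi_+(P)-o(1)$. ∎

### B.4 Proofs for Section 3

**Proof of Theorem 4.** For the first claim, choose $z,z'$ in the support of $P$ with $f_g(z,z')<0$. The kernel $1/(1+\lambda f_g)$ is symmetric and continuous. It equals one at $(z,z)$ and $(z',z')$, and it exceeds one at $(z,z')$.

Let $A,A'$ be small balls around $z,z'$, and put $\phi_0=\mathbf 1_A/P(A)-\mathbf 1_{A'}/P(A')$. As the balls shrink,
$$\mathbb E_{P^2}\Big[\frac{\phi_0(Z_1)\phi_0(Z_2)}{1+\lambda f_g(Z_1,Z_2)}\Big]\to2-\frac2{1+\lambda f_g(z,z')}<0.$$
Fix balls for which the left side is negative, and rescale $\phi_0$ to a hedge $\phi$. Then $\mathbb E_{P^2}\log(1+\lambda f_g-\eta k_\phi)$ has a positive derivative in $\eta$ at zero.

For the second claim, take $U,V$ from the proof of Theorem 2. Choose $c>0$ so that $\|cU\|,\|cV\|\le1/2$, and let $g=c^2\langle U,V\rangle$ and $\phi=c(U-V)$. Expanding (1) for $b=2$ gives
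$$c^2F=\tfrac83f_g-\tfrac13k_\phi .$$
So $\theta F$ has the form (4) for small $\theta$, and the lower bound (6) holds for $G^{\rm hedge}$. Since $G^{\rm hedge}\le G_2$, both limits follow from Theorem 2. ∎

**Proof of Theorem 5.** Under $H_0$, the wealth is a mixture of nonnegative supermartingales that start at one. The first claim follows from Proposition 4.

For the second claim, we recall the argument of [3]. Write each factor as
$$\lambda(1+f_i)+\eta(1-k_i)+(1-\lambda-\eta).$$
The product is then a nonnegative combination of monomials $\lambda^i\eta^j(1-\lambda-\eta)^l$ with $i+j+l=t$. Each monomial is at most $i!\,j!\,l!/t!$, and its average over $\mathcal T$ is $2\,i!\,j!\,l!/(t+2)!$. The ratio of these two numbers is $\binom{t+2}2\le(t+1)^2$, which proves the bound.

For the statement about stopping, take $\eta=0$ and $\lambda$ small, and use $\log(1+\lambda f_i)\ge\lambda f_i-\lambda^2$ for $\lambda\le1/2$.

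For the third claim, fix $(\lambda,\eta)\in\mathcal T$. The factors are bounded away from zero, so replacing $(g_i,\phi_i)$ by $(g,\phi)$ changes the sum of logarithms by $o(t)$. Apply the strong law, and take the supremum over rational $(\lambda,\eta)$. ∎

### B.5 Proofs for Appendix A

**Proof of Proposition 3.** Fix a classifier $g$, and put $a=\mathbb E_{P_+}[(1+g)/2]$ and $c=\mathbb E_{P_-}[(1-g)/2]$. Then $a+c\le1+\delta$. Conditioning on the labels gives
$$\mathbb E[1+f^{\rm u}]=\sum_{k=0}^b\binom bk a^kc^{b-k}\omega_k,\qquad\omega_k=\frac{\pi^k(1-\pi)^{b-k}}{\max_pp^k(1-p)^{b-k}}\le1.$$
Both $\omega_0$ and $\omega_b$ are at most $\bar\pi^b$, where $\bar\pi=\max(\pi,1-\pi)<1$. Since $a^b+c^b\ge2^{1-b}(a+c)^b$,
$$\mathbb E[1+f^{\rm u}]\le(1+\delta)^b\big(1-2^{1-b}(1-\bar\pi^b)\big).$$
For small $\delta$, the right side is at most one, whatever $g$ is. The wealth is then a nonnegative supermartingale under the alternative, and Proposition 4 applies. ∎
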